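# Exact convergence rates of constant temperature simulated annealing for stochastic systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many design problems in operations research ask for the minimum, over a finite set, of an expected cost that can only be simulated. Alkhamis (2006) proved that constant temperature simulated annealing, reporting the state with the best cumulative average, converges almost surely to the optimal set. We determine how fast its error probability decays.

For an eventually constant sample size and symmetric neighborhoods, we give the exact exponential rate as an optimized Perron eigenvalue, assuming only finite means. For such sample sizes and general connected neighborhoods, we give a necessary and sufficient condition for geometric convergence, and the exact polynomial exponent when tail indices exist.

For sample sizes tending to infinity and overlapping light-tailed observations, the exact rate depends neither on the noise nor on the sample sizes. It can be extremely slow even without local traps. For sample sizes tending to infinity we also give a median-based estimator. Under a finite moment of any order above one, it attains the best rate, in the worst case over starting states, of any rule that reports a state sampled by this search.

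**Keywords:** Discrete Parameters; Large Deviations; Simulated Annealing; Simulation Optimization.

## INTRODUCTION

We study the discrete stochastic optimization problem

$$\min_{i\in S}\{f(i):=E[Y_i]\},\tag{1}$$

where $S$ is finite and $Y_i$ is the output of one simulation run at the design $i$. The only standing condition on the output is $E|Y_i|<\infty$. Inventory, queueing and reliability models lead to problems of this form. Since any search must eventually be stopped, one wants to know how quickly the chance of reporting a non-optimal design disappears.

Simulated annealing (SA) is due to Kirkpatrick *et al.* (1983). Gelfand and Mitter (1989) and Gutjahr and Pflug (1996) proved convergence in probability when the temperature and the noise both decrease suitably. Bouttier and Gavra (2019) and Shah (2020) obtained upper bounds on the error or regret of the current state under logarithmic cooling, for bounded or sub-Gaussian noise. Zhou and Spall (2026) obtained rates for the optimality gap of blind random search with sub-Gaussian noise.

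Alrefaei and Andradóttir (1999) showed that the temperature can be held constant if the optimal solution is estimated from the history of the search. Andradóttir (1999) studied the best cumulative average as an estimator for general random search and gave rate results of central limit type. Alkhamis (2006) combined this estimator with a constant temperature and an acceptance rule based on a confidence interval. His Theorem 3.1, which is our starting point, gives almost sure convergence whenever the sample size $L_k$ per iteration has a limit $L\le\infty$. It gives no rate.

Exact decay rates of the error probability are known when the sampling proportions are fixed in advance: see Glynn and Juneja (2004) for light tails and Blanchet *et al.* (2008) for heavy tails. In SA, however, the same observations determine both the averages and the states sampled next. For adaptive sampling from one-parameter exponential families, Wang *et al.* (2023) bounded the error probability in terms of a large deviation bound for the sampling proportions. They point out that their result is one-sided. To our knowledge, the exact rate for constant temperature SA has not been determined.

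We strengthen the theorem of Alkhamis (2006) as follows.

1. For $L<\infty$ and symmetric neighborhoods, Theorem 3.1 gives the exact exponential rate for arbitrary integrable observations. Atoms, unequal supports and multiple optima are allowed. Without symmetry, it characterizes geometric convergence.
2. For $L<\infty$, Theorem 3.2 gives the exact polynomial exponent when the relevant tail indices exist.
3. For $L=\infty$ and overlapping light-tailed observations, Theorem 3.3 gives the exact exponential rate.
4. For $L=\infty$ and a finite moment of order above one, Theorem 3.4 gives an estimator whose rate, in the worst case over starting states, is optimal among rules reporting a sampled state. With finite means only, it can be tuned to come arbitrarily close to that rate.

The next section sets out the model. The third section states the algorithms and proves the theorems. The fourth works out two examples, and the last concludes.

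## SIMULATED ANNEALING WITH ESTIMATED OBJECTIVE VALUES

**Definition 2.1:** Each $a\in S$ has a set of neighbors $N(a)\subseteq S\setminus\{a\}$. Candidates are generated by a stochastic matrix $G$ with $G_{ab}>0$ exactly when $b\in N(a)$. Such a pair $(a,b)$ is an *edge*. The neighborhoods are *symmetric* if $b\in N(a)$ implies $a\in N(b)$.

**Assumption 2.1:** Every state can be reached from every other state along edges.

**Assumption 2.2:** $S$ is finite, $E|Y_i|<\infty$ for all $i$, and the set $S^*$ of minimizers is a proper subset of $S$.

Write $f^*=\min f$ and $\Delta=\min_{j\notin S^*}f(j)-f^*$.

To compare a current state $a$ with a candidate $b$, we take a batch of $\ell$ independent observations at each. Let $d_1,\dots,d_\ell$ be the differences, candidate minus current, and let $\bar d$ be their mean. At temperature $T>0$, the candidate is accepted with probability

$$\exp\left(-[\bar d-\tau_\ell\hat\sigma]^+/T\right),\qquad \hat\sigma^2=\frac{1}{\ell(\ell-1)}\sum_{m=1}^\ell(d_m-\bar d)^2,\tag{2}$$

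with $\hat\sigma=0$ if $\ell=1$. Student critical values $\tau_\ell$ give the rule of Alkhamis (2006), and $\tau_\ell=0$ gives that of Alrefaei and Andradóttir (1999).

**Assumption 2.3:** The sequence $\tau_\ell\ge0$ is bounded. The batch sizes $L_k$ are deterministic positive integers with $L_k\to L\le\infty$.

These three assumptions are in force throughout. Symmetry, which holds in all the examples of Alkhamis (2006), is assumed only where stated.

The probability (2) is always positive. As $\ell\to\infty$ it converges almost surely to $\exp(-[f(b)-f(a)]^+/T)$. No variance is needed for this, because integrability gives

$$\hat\sigma^2\le 2\,\frac{\max_m|d_m|}{\ell}\cdot\frac{\sum_m|d_m|}{\ell}\to0.$$

Let $X_k$ and $Z_k$ be the current state and the candidate at iteration $k$. Let $\rho$ denote the spectral radius. We set $\rho=\infty$ for a nonnegative matrix with an infinite entry, and $\rho=0$ for an empty matrix.

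**Definition 2.2:** For $D\subseteq S$, let

$$Q^D(a,b)=\lim_{k\to\infty}P(Z_k\in D,\ X_{k+1}=b\mid X_k=a),\qquad a,b\in D.$$

The *avoidance rate* of a nonempty proper subset $B$ of $S$ is $\lambda(B)=\rho(Q^{S\setminus B})$.

The matrix $Q^S$ is stochastic and irreducible, and $Q^{S\setminus B}$ is dominated by a proper principal submatrix of it. Hence $\lambda(B)<1$. When $L=\infty$, the avoidance rates depend only on $f$, $G$ and $T$.

**Definition 2.3:** The *margin* of an observation at level $x\in\mathbb R$ is

$$\xi_i(x)=Y_i-x\quad(i\in S^*),\qquad \xi_i(x)=x-Y_i\quad(i\notin S^*).$$

State $i$ is *light* if $Ee^{\theta\xi_i(0)}<\infty$ for some $\theta>0$.

Lightness concerns only the misleading tail: the upper tail at an optimal state and the lower tail at any other state.

## TWO VARIANTS OF THE CONSTANT TEMPERATURE ALGORITHM

The first variant is Algorithm 2 of Alkhamis (2006), with explicit conventions for ties and unsampled states.

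**Algorithm A**

Parameters: $G$, $T$, $\{L_k\}$, $\{\tau_\ell\}$.

Step 1. Choose a starting state $X_0=s$ and set $k=0$.

Step 2. Draw $Z_k$ from row $X_k$ of $G$.

Step 3. Take $L_k$ new independent observations at each of $X_k$ and $Z_k$.

Step 4. With probability (2), set $X_{k+1}=Z_k$. Otherwise set $X_{k+1}=X_k$.

Step 5. Increase $k$ by one. Let $n_k(i)$ and $\hat f_k(i)$ be the number and the average of all observations taken so far at $i$. Choose $X_k^*$ uniformly among the sampled states that minimize $\hat f_k$. Go to Step 2.

Let $V_k(B)$ count the iterations $t<k$ with $X_t\in B$ or $Z_t\in B$. The second variant changes only the reported state. It combines the median of means (Nemirovsky & Yudin 1983) with a minimum sampling requirement, a device used by Andradóttir (2006) for infinite feasible regions.

**Algorithm B**

Parameters: those of Algorithm A, and positive thresholds $\{K_k\}$.

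Steps 1–4. As in Algorithm A.

Step 5. Increase $k$ by one. Call $i$ *eligible* if $V_k(\{i\})\ge K_k$. Let $X_k^*$ be an eligible state whose batch means have the smallest median, or $X_k$ if no state is eligible. Go to Step 2.

We measure performance by

$$p_k=P(X_k^*\notin S^*),\qquad q_k=P(X_m^*\notin S^*\text{ for some }m\ge k).$$

Almost sure convergence is the statement $q_k\to0$. We say that an algorithm *has rate* $r$ if both $p_k^{1/k}$ and $q_k^{1/k}$ tend to $r$, so smaller rates are better. Since $p_k\le q_k\le\min\{1,\sum_{m\ge k}p_m\}$, it suffices to prove such limits, and the corresponding upper bounds, for $p_k$.

For Algorithm A, let $\mathcal E_k$ be the event that some sampled $j\notin S^*$ satisfies $\hat f_k(j)\le\hat f_k(i)$ for every sampled $i\in S^*$. Then $P(\mathcal E_k)/|S|\le p_k\le P(\mathcal E_k)$.

### Sampling frequencies

**Lemma 3.1** Let $B$ be a nonempty proper subset of $S$ and let $\delta>0$. There is $\varepsilon>0$ such that $P(V_k(B)\le\varepsilon k)\le(\lambda(B)+\delta)^k$ for all large $k$. If $L=\infty$, then $\varepsilon$ can be chosen to depend only on $B,\delta,f,G,T$.

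**Proof:** For $0<z<1$, put

$$Q_{t,z}(a,b)=E\left[z^{V_{t+1}(B)-V_t(B)};\ X_{t+1}=b\mid X_t=a\right].$$

These matrices have a limit $Q_z$ as $t\to\infty$. As $z\downarrow0$, $Q_z$ tends to $Q^{S\setminus B}$ padded with zeros. Choose $z$ with $\rho(Q_z)<\lambda(B)+\delta/2$, and a submultiplicative norm with $\|Q_z\|<\lambda(B)+\delta/2$. Multiplying the matrices $Q_{t,z}$ gives $Ez^{V_k(B)}=O((\lambda(B)+\delta/2)^k)$. Finally, $P(V_k(B)\le\varepsilon k)\le z^{-\varepsilon k}Ez^{V_k(B)}$, and we take $\varepsilon$ small. ∎

We may generate in advance an i.i.d. sequence of observations for each state, independently across states, and let each batch use the next unused terms. Let $\psi_i(n)$ be the probability that, for some $m\ge n$, the mean of the first $m$ margins $\xi_i(0)$ in this sequence is at least $E\xi_i(0)+\Delta/2$. The strong law gives $\psi_i(n)\to0$. If $i$ is light, Chernoff's bound and a sum over $m$ show that $\psi_i(n)$ decays geometrically.

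**Corollary 3.1** There are $\varepsilon>0$ and $c<1$ such that $P(\min_i n_k(i)\le\varepsilon k)=O(c^k)$ and, for Algorithm A,

$$q_k\le O(c^k)+\sum_{j\notin S^*}\psi_j(\varepsilon k)+\prod_{i\in S^*}\psi_i(\varepsilon k).\tag{3}$$

**Proof:** Apply Lemma 3.1 to singletons. Outside the events counted in (3), from iteration $k$ onward every non-optimal average exceeds $f^*+\Delta/2$ and some optimal average is below it. The product comes from the independence of the sequences. ∎

In particular $q_k\to0$, which recovers the theorem of Alkhamis (2006).

### Rate of convergence for eventually constant sample sizes

In this subsection $L<\infty$. Let $P_a$ and $E_a$ refer to the search started at $a$ with every batch of size $L$.

For $j\notin S^*$, put $J=S^*\cup\{j\}$. Let $W_k(x)\in\mathbb R^J$ have as its $i$th coordinate the sum of the level-$x$ margins observed at $i$ in the first $k$ iterations. Reading vector inequalities coordinatewise, we have

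$$\{n_k(j)>0,\ W_k(x)\ge0\}\subseteq\mathcal E_k.\tag{4}$$

For $D\subseteq S$ and $\theta\in[0,\infty)^J$, define

$$M^D_{x,\theta}(a,b)=E_a\left[e^{\theta\cdot W_1(x)};\ Z_0\in D,\ X_1=b\right]\quad(a,b\in D),\qquad R(j,x,D)=\inf_{\theta\ge0}\rho(M^D_{x,\theta}).$$

The number $R(j,x,D)$ is at most one and is nondecreasing in $D$. Put $\varphi_i=(Ee^{\theta_i\xi_i(x)})^L$ for $i\in J$, and $\varphi_i=1$ otherwise. By independence of the two batches,

$$\sum_{b\in D}M^D_{x,\theta}(a,b)=\sum_{b\in D\cap N(a)}G_{ab}\varphi_a\varphi_b.\tag{5}$$

Thus the matrix is finite exactly when $\varphi_i<\infty$ at both ends of every edge inside $D$.

Let $A_x=\{i\in S^*:P(Y_i\ge x)=0\}$. Let $C_x$ be the set of states reachable from $s$ by a walk that avoids $A_x$; it is empty if $s\in A_x$. Call $(j,x)$ *admissible* if $j\in C_x\setminus S^*$ and $P(Y_j\le x)>0$. If all observations are unbounded in both directions, then $C_x=S$ and every pair with $j\notin S^*$ is admissible.

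Tilted matrices are standard for Markov additive processes (Ney & Nummelin 1987). We need a lower bound for a closed orthant with no exponential moment condition, so we give a direct proof. It follows the concatenation and convexity approach to Cramér's theorem (Bahadur & Zabell 1979).

**Lemma 3.2** Suppose that $D$ has at least two states, contains $s$ and $j$, and is strongly connected by its own edges. Suppose also that $P(\xi_i(x)\ge0)>0$ for all $i\in J\cap D$. Then $\liminf_k P(\mathcal E_k)^{1/k}\ge R(j,x,D)$.

**Proof:** We omit $x$ from the notation. Call an iteration *favorable* if its candidate is accepted and all margins it observes at states of $J$ are nonnegative. Since (2) is positive, any prescribed finite walk in $D$ is followed by favorable iterations with positive probability. Put

$$\Omega_m=\{Z_0,\dots,Z_{m-1}\in D,\ X_m=s\},\qquad \mu=\sup_{m\ge1}P_s(\Omega_m,\ W_m\ge0)^{1/m}\in(0,1].$$

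Start with a favorable closed walk through $j$, long enough that $L_t=L$ afterwards. Then repeat the event $\Omega_m\cap\{W_m\ge0\}$ as often as it fits before time $k$, and finish with fewer than $m$ favorable iterations. By (4), and since $m$ is arbitrary, $\liminf P(\mathcal E_k)^{1/k}\ge\mu$. It remains to show that $\mu\ge R(j,x,D)$.

Split $J\cap D$ into the set $J_+$ where $P(\xi_i>0)>0$ and the remainder $J_0$. A *loop* of length $m$ is an event $F\subseteq\Omega_m$ of positive probability, determined by the first $m$ iterations, on which all margins observed at $J_0$ are zero. Associate with it the vector $(w(F),h(F))$, where

$$w(F)=\big(E_s[W_m\mid F]_i\big)_{i\in J_+},\qquad h(F)=\log P_s(F)-m\log\mu.$$

By the Markov property, these vectors add when loops are concatenated.

No such vector has all coordinates positive. Suppose that one did, and concatenate $n$ copies of its loop $F$. By the law of large numbers, $W_{nm}\ge0$ with conditional probability tending to one. Thus $\mu^{nm}\ge P_s(F)^n/2$ for large $n$, contradicting $h(F)>0$.

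By additivity and rational approximation, the convex hull of these vectors also misses the open positive orthant. Separation gives a nonzero $(\theta,\kappa)\ge0$ with $\theta\cdot w(F)+\kappa h(F)\le0$ for all loops. A favorable closed walk through all of $D$, with strictly positive margins on $J_+$, is a loop with every coordinate of $w$ positive. Therefore $\kappa>0$, and we normalize to $\kappa=1$. This gives

$$P_s(F)\,e^{\theta\cdot w(F)}\le\mu^m\quad\text{for every loop }F\text{ of length }m.\tag{6}$$

Extend $\theta$ by zero to $J$. For a positive integer $K$, define $M_K$ like $M^D_{x,\theta}$, with two further restrictions: $|\theta\cdot W_1|\le K$, and all margins observed at $J_0$ are zero. Split the expectation $(M_K)^m(s,s)$ according to the integer part of $\theta\cdot W_m$. There are at most $2Km+1$ non-null pieces, and each is a loop $F$ on which $\theta\cdot W_m\le\theta\cdot w(F)+1$. By (6),

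$$(M_K)^m(s,s)\le e(2Km+1)\mu^m.$$

For large $K$ the matrix $M_K$ is irreducible, so $\rho(M_K)\le\mu$.

The entries of $M_K$ increase with $K$. They stay bounded, because each lies on a cycle whose other entries are bounded away from zero, and the product along any cycle is at most one. Hence the limit $M_\infty$ is finite and $\rho(M_\infty)\le\mu$.

The row sums of $M_\infty$ are given by (5), with $\varphi_i$ replaced by $P(\xi_i=0)^L>0$ on $J_0$. So $\varphi_i<\infty$ on $J_+$. Now send $\theta_i\to\infty$ on $J_0$, where $\xi_i\le0$ almost surely. Dominated convergence gives $M^D_{x,\theta}\to M_\infty$, and therefore $R(j,x,D)\le\mu$. ∎

**Theorem 3.1** Suppose that Assumptions 2.1–2.3 hold with $L<\infty$.

(a) If the neighborhoods are symmetric, Algorithm A has rate

$$r=\sup_{(j,x)\ \mathrm{admissible}}\ \inf_{\theta\ge0}\ \rho\big(M^{C_x}_{x,\theta}\big),\tag{7}$$

where an empty supremum is zero.

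(b) For general neighborhoods, $q_k$ decays geometrically for Algorithm A if and only if every non-optimal state and at least one optimal state are light. Otherwise Algorithm A has rate one.

**Proof of (a):** For an admissible pair, either $|C_x|=1$ and $R(j,x,C_x)=0$, or Lemma 3.2 applies with $D=C_x$. Hence $\liminf P(\mathcal E_k)^{1/k}\ge r$.

Let $\beta=\limsup P(\mathcal E_k)^{1/k}$. We must show that $\beta\le r$, and we may assume $\beta>0$.

*Reduction to one level.* Cover $\mathcal E_k$ by events that specify a misleading state $j$ and all the counts $n_k(i)$. There are polynomially many of them. Let $F_k$ be the most probable, and restrict $k$ to a subsequence along which $P(F_k)>0$ and $P(F_k)^{1/k}\to\beta$. Set

$$x_k=E[\hat f_k(j)\mid F_k].$$

Then $P(Y_j\le x_k)>0$. Every optimal $i$ sampled on $F_k$ satisfies $E[\hat f_k(i)\mid F_k]\ge x_k$, so $i\notin A_{x_k}$. Each sampled state is reachable from $s$ through sampled states. Thus all sampled states lie in $C_{x_k}$, and $(j,x_k)$ is admissible.

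Pass to a further subsequence on which $j$ and $C=C_{x_k}$ are fixed, and $x_k$ is constant or strictly monotone, with limit $u\in[-\infty,\infty]$. Below, both $k$ and $m$ range over this subsequence. Put

$$\Phi_k(x,\theta)=E\left[e^{\theta\cdot W_k(x)};\ Z_0,\dots,Z_{k-1}\in C\right].$$

The counts are fixed on $F_k$, so $E[W_k(x_k)\mid F_k]\ge0$. Jensen's inequality gives

$$P(F_k)\le\Phi_k(x_k,\theta)\quad\text{for all }\theta\ge0.\tag{8}$$

For fixed $x$ and $\theta$, the Markov property and the spectral radius formula give

$$\limsup_k\Phi_k(x,\theta)^{1/k}\le\rho(M^C_{x,\theta}).\tag{9}$$

Indeed, $C$ is connected and $|C|\ge2$. If the right side is finite, (5) therefore shows that the finitely many iterations with $L_t\ne L$ contribute only a finite factor.

If $u$ is finite, then $W_k(x_k)-W_k(u)=o(k)$ uniformly over outcomes. Hence (8) and (9) give

$$\beta\le R(j,u,C).\tag{10}$$

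This finishes the proof if $x_k$ is constant. Otherwise the limiting level need not be admissible, and a further argument is required. Call $i\in J\cap C$ *rising* or *falling* according as $\xi_i(x_m)$ increases or decreases with $m$. For every $D\subseteq C$,

$$R(j,x_m,D)\le R(j,x_m,C)\le r.\tag{11}$$

*Case 1: $u$ is finite.* Let $B=\{i\in J\cap C:P(\xi_i(u)\ge0)=0\}$ and $D=C\setminus B$. Fix $\delta>0$. By (11), choose $\theta^m$ with $\rho(M^D_{x_m,\theta^m})\le r+\delta$. We may take $\theta^m_i=0$ unless $i$ is an end of an edge inside $D$, since the other coordinates do not affect this matrix.

We claim that $\theta_i^m$ is bounded in $m$ for each rising $i$. It suffices to consider $i\in D$ with a neighbor $b\in D$. Let $x'$ and $x''$ be the first two levels of the subsequence, and let $\eta=|x'-x''|>0$. For a comparison of $i$ with $b$, consider the event that all rising margins are nonnegative at level $x'$ and all falling margins are nonnegative at level $u$. This event does not depend on $m$. It has positive probability by admissibility and because $b\notin B$. On it, $\theta^m\cdot W_1(x_m)\ge\eta\theta_i^m$ for every index $m$ after the first.

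By symmetry of the neighborhoods, both entries $(i,b)$ and $(b,i)$ of $M^D_{x_m,\theta^m}$ are therefore at least $c'e^{\eta\theta_i^m}$, with $c'>0$ independent of $m$. The spectral radius obeys the same lower bound, which proves the claim.

Moving the level from $x_m$ to $u$ lowers the falling margins and raises the rising ones by $|u-x_m|$. Thus, entrywise,

$$M^D_{u,\theta^m}\le\exp\Big(L|u-x_m|\sum_{i\text{ rising}}\theta_i^m\Big)M^D_{x_m,\theta^m}.$$

By the claim, we can fix $m$ with $\rho(M^D_{u,\theta^m})\le r+2\delta$. At $(u,\theta^m)$, all $\varphi_i$ are then finite. Keep the coordinates of $\theta^m$ outside $B$ and send those in $B$ to infinity. Margins on $B$ are strictly negative at level $u$. By dominated convergence, $M^C_{u,\theta}$ tends to $M^D_{u,\theta^m}$ padded with zeros. Now (10) gives $\beta\le r+2\delta$.

*Case 2: $u$ is infinite.* Rising margins now tend to $+\infty$ and falling margins to $-\infty$. Let $B$ be the set of light falling states, and let $D=C\setminus B$. Take $\theta$ small and positive on $B$ and zero elsewhere.

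For $k\ge m$ we have $\theta\cdot W_k(x_k)\le\theta\cdot W_k(x_m)$. So (8) and (9) give $\beta\le\rho(M^C_{x_m,\theta})$. Letting $m\to\infty$ and using dominated convergence yields $\beta\le\rho(Q^D)$.

On the other hand, if $M^D_{x_m,\theta'}$ is finite, then $\theta'_i=0$ for every falling end of an edge inside $D$, because such a state is not light. Hence $M^D_{x_m,\theta'}$ dominates the matrix

$$H_m(a,b)=P_a(Z_0\in D,\ X_1=b,\ \text{all rising margins in this iteration are nonnegative at level }x_m).$$

Since $H_m\to Q^D$, (11) gives

$$r\ge R(j,x_m,D)\ge\rho(H_m)\longrightarrow\rho(Q^D).\tag{12}$$

Thus $\beta\le r$ in both cases.

**Proof of (b):** Sufficiency follows from (3).

For the converse, if some $j\notin S^*$ is not light, take that $j$ and $x=f^*$. Otherwise no optimal state is light, and we take any $j\notin S^*$ and $x=f(j)$. In either case, each $i\in J$ is non-light or has $E\xi_i(x)=0$. In particular $P(\xi_i(x)\ge0)>0$, so Lemma 3.2 applies with $D=S$.

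If $M^S_{x,\theta}$ is finite, then $\theta_i=0$ at the non-light states of $J$. Jensen's inequality gives $\varphi_i\ge1$ at its other states. By (5), every row sum is at least one. Hence $R(j,x,S)=1$, and the rate is one. ∎

When geometric convergence fails, the following theorem gives the order of decay on the polynomial scale.

**Theorem 3.2** Suppose that Assumptions 2.1–2.3 hold with $L<\infty$, and that the tail index

$$\gamma_i=\lim_{y\to\infty}\frac{-\log P(\xi_i(0)>y)}{\log y}\in[1,\infty]$$

exists for each $i\in S$. Then, for Algorithm A,

$$\lim_k\frac{-\log p_k}{\log k}=\lim_k\frac{-\log q_k}{\log k}=\min\Big\{\min_{j\notin S^*}(\gamma_j-1),\ \sum_{i\in S^*}(\gamma_i-1)\Big\}.$$

**Proof:** We use a theorem of Baum and Katz (1965). If $\bar\zeta_m$ are the sample means of i.i.d. variables with $E|\zeta|^p<\infty$, where $p>1$, then

$$\sum_n n^{p-2}P\Big(\sup_{m\ge n}|\bar\zeta_m-E\zeta|>\delta\Big)<\infty\quad\text{for every }\delta>0.$$

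These probabilities decrease in $n$, so they are $O(n^{1-p})$. Apply this to $\zeta=\max\{\xi_i(0),-K\}$, with $K$ so large that $E\zeta\le E\xi_i(0)+\Delta/4$. We obtain $\psi_i(n)=O(n^{1-p})$ for $1<p<\gamma_i$. If $\gamma_i=1$, use $\psi_i\le1$ instead. Then (3) gives the required upper bound on $q_k$.

For the lower bound we use the usual single large jump construction on the pre-generated sequences. Take $\varepsilon$ from Corollary 3.1, and put $\bar L=\max_tL_t$, so that $n_k(i)\le\bar Lk$. Let $U_i$ be the event that all running means of sequence $i$ lie in $[-K,K]$. By the strong law, we can choose $K>2\max_iE|Y_i|$ with $P(U_i)>0$ for all $i$.

Let $I_{i,k}$ be the event that the mean of the first $n$ margins $\xi_i(0)$ exceeds $K$ for all $n\in[\varepsilon k,\bar Lk]$. It occurs if, for some $m\le\varepsilon k$, the $m$th margin exceeds $2K\bar Lk$ while the absolute values of the others among the first $\bar Lk$ sum to at most $K\bar Lk$. These events are disjoint in $m$. By independence and Markov's inequality, when $\gamma_i<\infty$,

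$$P(I_{i,k})\ge\tfrac12\lfloor\varepsilon k\rfloor\,P(\xi_i(0)>2K\bar Lk)=k^{1-\gamma_i+o(1)}.$$

For $j\notin S^*$, each of the events

$$I_{j,k}\cap\bigcap_{i\in S^*}U_i,\qquad U_j\cap\bigcap_{i\in S^*}I_{i,k}$$

implies $\mathcal E_k$ unless $\min_in_k(i)\le\varepsilon k$. Their probabilities factor over states, and the exceptional event has probability $O(c^k)$. This gives the matching lower bound on $p_k$. ∎

### Rate of convergence for growing sample sizes

**Theorem 3.3** Suppose that Assumptions 2.1–2.3 hold with $L=\infty$ and that every state is light. Suppose also that the observations overlap, in the sense that

$$P(Y_j<f^*)>0\quad(j\notin S^*),\qquad P(Y_i>f^*+\Delta)>0\quad(i\in S^*).$$

Then, from every starting state, Algorithm A has rate

$$r_\infty=\max\Big\{\lambda(S^*),\ \max_{j\notin S^*}\lambda(\{j\})\Big\}.\tag{13}$$

**Proof:** Fix $\delta\in(0,1)$. Take $\varepsilon$ from Lemma 3.1, valid for all the sets $B$ appearing in (13). If $V_k(B)>\varepsilon k$ for all these sets, then every non-optimal state and some optimal state have more than $\varepsilon k/|S|$ batches. Since $L_t\to\infty$, each of them has at least $m_k$ observations, for a deterministic sequence with $m_k/k\to\infty$. Therefore, for large $k$,

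$$P(\mathcal E_k)\le|S|(r_\infty+\delta)^k+\sum_{i\in S}\psi_i(m_k).$$

By lightness, the $k$th root of the last sum tends to zero. This proves the upper bound.

For the lower bound, fix one of the sets $B$ and choose $j$ and $x$ as follows.

- If $B=\{j\}$, choose $x<f^*$ with $P(Y_j\le x)>0$.
- If $B=S^*$, choose $j$ with $f(j)=f^*+\Delta$, and $x>f(j)$ with $P(Y_i\ge x)>0$ for all $i\in S^*$.

Define $J$, $W_k(x)$ and favorable iterations as before; inclusion (4) still holds. Every state of $J$ has a nonnegative margin with positive probability, and every state of $J\setminus B$ has a positive mean margin. With $D=S\setminus B$, the law of large numbers gives

$$P(Z_t\in D,\ X_{t+1}=b,\ W_{t+1}(x)\ge W_t(x)\mid X_t=a)\longrightarrow Q^D(a,b),\qquad a,b\in D.$$

For $t\ge t_0$, say, the left side is at least $(1-\delta)Q^D(a,b)$.

Let $v\ge0$ be a right eigenvector of $Q^D$ for the eigenvalue $\lambda(B)$, scaled so that its largest entry is $v(a)=1$. With some probability $c'>0$, the search follows a favorable walk of length $t_1\ge t_0$ from $s$ through $j$ to $a$. By (4),

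$$P(\mathcal E_k)\ge c'(1-\delta)^{k-t_1}\big((Q^D)^{k-t_1}v\big)(a)=c'\big((1-\delta)\lambda(B)\big)^{k-t_1}.$$

Take $k$th roots and let $\delta\downarrow0$. ∎

The term $\lambda(\{j\})$ in (13) describes a poor state that receives lucky observations early and is never sampled again. Larger later batches cannot correct this error. Algorithm B removes these terms.

**Theorem 3.4** Suppose that Assumptions 2.1–2.3 hold with $L=\infty$.

(a) There is a starting state from which every rule that reports a state already sampled by Steps 1–4 satisfies $\liminf p_k^{1/k}\ge\lambda(S^*)$.

(b) Suppose that $E|Y_i|^{1+\eta}<\infty$ for all $i$ and some $\eta>0$. Put

$$\ell_k=\min_{t\ge\sqrt k}L_t,\qquad K_k=\max\Big\{k^{3/4},\ \frac{k}{\sqrt{1+\log\ell_k}}\Big\}.$$

Then Algorithm B satisfies $\limsup q_k^{1/k}\le\lambda(S^*)$ from every starting state.

(c) With finite means only, for each $\delta>0$ there is $\varepsilon>0$, depending only on $\delta,f,G,T$, such that Algorithm B with $K_k=\varepsilon k$ satisfies $\limsup q_k^{1/k}\le\lambda(S^*)+\delta$ from every starting state.

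The thresholds in (b) use no knowledge of $f$, $\eta$ or the noise.

**Proof:** For (a), put $D=S\setminus S^*$, and let $Q_t^D$ be the matrix of Definition 2.2 before taking the limit. Every positive entry of $Q^D$ is also positive in $Q_t^D$. Off the diagonal, this holds because (2) is positive. If $Q^D(a,a)>0$, then $a$ has a neighbor $b\in D$ with $f(b)>f(a)$. The support of $Y_b-Y_a$ then contains a positive point. When all differences in a batch are close enough to that point, (2) is less than one, so rejection is possible.

Consequently $Q_t^D\ge c_tQ^D$ with $c_t>0$ and $c_t\to1$. Start at a state where a nonnegative right Perron eigenvector of $Q^D$ is largest. The probability that no optimal state is sampled in $k$ iterations is then at least $\lambda(S^*)^k\prod_{t<k}c_t$. Every rule under consideration fails on this event, which proves (a).

For (b) and (c), call iteration $t$ *bad* if one of its two batch means differs from its expectation by at least $\Delta/2$. Given the past, this has probability at most

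$$b_t=2\max_iP\big(|\text{mean of }L_t\text{ observations at }i-f(i)|\ge\Delta/2\big)\longrightarrow0.$$

Let $\bar b_k=\sup_{t\ge\sqrt k}b_t$. In both cases $K_k/\sqrt k\to\infty$. So, for large $k$, having at least $K_k/2$ bad iterations before time $k$ requires at least $K_k/3$ of them with $t\ge\sqrt k$. A union bound over subsets shows that this has probability at most

$$2^k\,\bar b_k^{\,K_k/3}.\tag{14}$$

The $k$th root of (14) tends to zero. In (c) this is immediate. In (b), we may assume $\eta\le1$. The inequality of von Bahr and Esseen (1965) states that $E|\sum_m\zeta_m|^p\le2\sum_mE|\zeta_m|^p$ for independent centered variables and $1\le p\le2$. It gives $\bar b_k=O(\ell_k^{-\eta})$, and hence $(K_k/k)\log\bar b_k\to-\infty$.

If fewer than $K_k/2$ iterations are bad, a strict majority of the batch means at each eligible state $i$ lie in $(f(i)-\Delta/2,f(i)+\Delta/2)$. So does their median. If also $V_k(S^*)\ge|S|K_k$, some optimal state is eligible, and $X_k^*$ is therefore optimal. Thus

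$$p_k\le P\big(V_k(S^*)<|S|K_k\big)+2^k\bar b_k^{\,K_k/3}.$$

Apply Lemma 3.1 with $B=S^*$. In (b) we have $K_k=o(k)$, so the lemma applies for every $\delta>0$. In (c), divide the $\varepsilon$ of the lemma by $|S|$. ∎

## ILLUSTRATIVE RESULTS

Both examples are evaluated analytically. They use normal observations with positive variances $\sigma_i^2$.

### Two-state example

Let $S=\{1,2\}$ with $f(1)<f(2)$ and $L<\infty$. Both row sums in (5) equal $\varphi_1\varphi_2$, so (7) becomes

$$r=\sup_x\exp\left(-L\left[\frac{([x-f(1)]^+)^2}{2\sigma_1^2}+\frac{([f(2)-x]^+)^2}{2\sigma_2^2}\right]\right)=\exp\left(-\frac{L\Delta^2}{2(\sigma_1^2+\sigma_2^2)}\right).$$

Both states are sampled at every iteration, and we recover the equal allocation rate of Glynn and Juneja (2004).

### Monotone line example

Let $S=\{1,\dots,n\}$ with $n\ge3$ and $f(i)=i$. Draw candidates uniformly from the adjacent integers in $S$. The only local minimum is the global one. Put $z=e^{-1/T}$, and first let $L=\infty$.

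The matrices $Q^D$ are reversible for the weights $\pi_i=|N(i)|z^i$. Every row of $Q^{S\setminus\{n\}}$ sums to one except row $n-1$, which sums to $1/2$. The Rayleigh quotient of the constant vector gives

$$r_\infty\ge\lambda(\{n\})\ge1-\frac{\pi_{n-1}}{2\pi_1}=1-z^{n-2}.$$

The symmetrized form of $Q^{S\setminus\{1\}}$ is tridiagonal. Its diagonal entries are at most $1/2$ and its off-diagonal entries at most $\sqrt{z/2}$. Hence

$$\lambda(S^*)\le\tfrac12+\sqrt{2z}\quad\text{for every }n.$$

For $n=10$ and $T=1/4$, Algorithm A has rate at least $1-1.3\times10^{-14}$, however fast the batches grow. On the same simulation runs, Algorithm B with the thresholds of Theorem 3.4(b) satisfies $q_k=O(0.7^k)$.

For finite $L$, the argument for (12), with $j=n$ and $x_m\to-\infty$, gives $r\ge\lambda(\{n\})$, now computed with batch size $L$. Thus $-\log r$ stays bounded as $L\to\infty$. A fixed allocation with the same long-run sampling frequencies has an exponent per iteration that grows linearly in $L$. Substituting the stationary frequencies into the fixed allocation formula therefore overstates the exponent of SA by an unbounded factor.

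## CONCLUSION

We have sharpened the almost sure convergence theorem of Alkhamis (2006) to exact rates. For eventually constant sample sizes, geometric convergence is characterized by a one-sided tail condition, and for symmetric neighborhoods the rate is (7). For growing sample sizes and overlapping light-tailed observations, the rate is determined by the probability of avoiding the optimal set or a single non-optimal state. A change of estimator removes the second source of error. Under a moment of order above one, it attains the best worst-start rate among rules reporting a sampled state.

These rates are asymptotic and are measured per iteration. The optimality statement concerns the estimator for the given search, not the choice of search. Extending (7) to asymmetric neighborhoods, and (13) to observations that do not overlap, remains open.

## REFERENCES

**Alkhamis, T. M. 2006.** An efficient simulated annealing algorithm for stochastic systems. Kuwait Journal of Science and Engineering **33**(2): 47-68.

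**Alrefaei, M. H. & Andradóttir, S. 1999.** A simulated annealing algorithm with constant temperature for discrete stochastic optimization. Management Science **45**: 748-764.

**Andradóttir, S. 1999.** Accelerating the convergence of random search methods for discrete stochastic optimization. ACM Transactions on Modeling and Computer Simulation **9**: 349-380.

**Andradóttir, S. 2006.** Simulation optimization with countably infinite feasible regions: Efficiency and convergence. ACM Transactions on Modeling and Computer Simulation **16**: 357-374.

**Bahadur, R. R. & Zabell, S. L. 1979.** Large deviations of the sample mean in general vector spaces. Annals of Probability **7**: 587-621.

**Baum, L. E. & Katz, M. 1965.** Convergence rates in the law of large numbers. Transactions of the American Mathematical Society **120**: 108-123.

**Blanchet, J., Liu, J. & Zwart, B. 2008.** Large deviations perspective on ordinal optimization of heavy-tailed systems. Proceedings of the Winter Simulation Conference: 489-494.

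**Bouttier, C. & Gavra, I. 2019.** Convergence rate of a simulated annealing algorithm with noisy observations. Journal of Machine Learning Research **20**; arXiv:1703.00329.

**Gelfand, S. B. & Mitter, S. K. 1989.** Simulated annealing with noisy or imprecise energy measurements. Journal of Optimization Theory and Applications **62**: 49-62.

**Glynn, P. & Juneja, S. 2004.** A large deviations perspective on ordinal optimization. Proceedings of the Winter Simulation Conference: 577-586.

**Gutjahr, W. J. & Pflug, G. C. 1996.** Simulated annealing for noisy cost functions. Journal of Global Optimization **8**: 1-13.

**Kirkpatrick, S., Gelatt, C. D., Jr. & Vecchi, M. P. 1983.** Optimization by simulated annealing. Science **220**: 671-680.

**Nemirovsky, A. S. & Yudin, D. B. 1983.** Problem Complexity and Method Efficiency in Optimization. Wiley, New York.

**Ney, P. & Nummelin, E. 1987.** Markov additive processes II. Large deviations. Annals of Probability **15**: 593-609.

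**Shah, S. M. 2020.** Making simulated annealing sample efficient for discrete stochastic optimization. arXiv:2009.06188.

**von Bahr, B. & Esseen, C.-G. 1965.** Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Annals of Mathematical Statistics **36**: 299-303.

**Wang, P.-A., Tzeng, R.-C. & Proutiere, A. 2023.** Best arm identification with fixed budget: A large deviation perspective. Advances in Neural Information Processing Systems **36**; arXiv:2312.12137.

**Zhou, Z. & Spall, J. C. 2026.** Blind random search with noisy measurements: Almost sure convergence and convergence rates. arXiv:2610.33302.
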